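# Convergent Hamiltonian and Transient Stability: an Oscillation Lower Bound for Two Generators on a Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Lagoa and Li proposed to establish the transient stability of electromagnetic power system models by showing that the Hamiltonian (total stored energy) converges. We determine along which solutions it converges in their two-machine model: two driven constant-field generators at the ends of an RLC ladder with constant-admittance loads. The ladder may have any length, and we assume that the mechanical damping rates are below the electrical ones. We prove that the long-run oscillation of the Hamiltonian is bounded below by a constant times a power of the long-run distance to the synchronized limit cycles. Hence the Hamiltonian converges along a solution if and only if that solution synchronizes. If no synchronized limit cycle exists, it converges along no solution. The proof studies the singularities of solutions in complex time. Two examples mark the limits of the approach. On a symmetric ladder that has a synchronized limit cycle, the Hamiltonian fails to converge from an open set of initial states. On a tuned meshed network, it converges from an open set of initial states while the generators settle at different frequencies.

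## I. Introduction

Transient stability is usually certified by a function that decreases along solutions. In an electromagnetic model, which retains the inductor and capacitor dynamics, the stored energy $H$ is not such a function, because the prime movers supply power. Jiang, Lagoa and Li [1] proposed to use the convergence of $H$ instead. They assert that $H$ converges along every solution [1, Prop. 4], and deduce that a synchronized limit cycle is globally attractive whenever it exists [1, Prop. 5]. Three groups of results bear on how much of this program can be carried out.

Firstly, stability theorems for such models need conditions on the parameters. Examples are the shifted-Hamiltonian conditions of [2], the almost global results for a machine on an infinite bus [3], [4], and the local result of [5] for networks with added feedback. Several steady states can also coexist [6]. These works make unconditional global stability implausible, but they do not say what the convergence of $H$ reveals about a solution.

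Secondly, the same kind of question appears in celestial mechanics. Saari's conjecture says that a motion with constant moment of inertia is a relative equilibrium. Moeckel [7] proved the planar three-body case by computer-assisted algebraic geometry, and Zhou [8] treats a restricted version. Schmah and Stoica [9] proved an analogue for generic vector fields and observables. Their theorem does not decide the question for a prescribed observable in a model with finitely many parameters.

Thirdly, polynomial systems can be studied through their complex-time singularities. For the Lorenz system, families of singular solutions have been constructed [10], [11], and [11] asks whether they account for all singularities. We therefore cannot assume that singularities have a series expansion.

We ask the following: *along which solutions does the Hamiltonian converge, and how much must it oscillate along the others?* We answer this for the two-machine model of [1, Sec. IV-C] and for all longer ladders, assuming that the mechanical damping rates are below the electrical ones. The contributions are as follows.

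- Every solution with constant Hamiltonian is synchronized (Proposition 1). No large-inertia, weak-coupling or genericity assumption is made.
- The oscillation of $H$ is bounded below by a power of the distance from synchronism (Proposition 2). Thus the second step of [1] holds in a stronger form, since convergence of $H$ along one solution suffices for that solution. The first step fails on every solution that does not synchronize.
- Such solutions can fill an open set even when a synchronized limit cycle exists. On a meshed network, convergence of $H$ along a solution no longer implies synchronization (Proposition 3).

We know of no earlier proof that convergence of the stored energy along a single solution forces synchronization. The proof borrows rescaling at a nearly extremal point from [12], [13], and the use of self-similar solutions of a weighted-homogeneous truncation from [14].

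*Notation:* The imaginary unit is $j$, a bar on a state or parameter denotes conjugation, and $\delta_{pq}$ is the Kronecker symbol. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Background

### A. The Two-Machine Ladder

Number the edges $p=0,\dots,r$, with $r\ge2$ even. Edges $0$ and $r$ are the stators, the other even edges are R–L lines, and the odd edges are shunt capacitors with load admittances $Y_p$. The system of [1, Sec. IV-C] has $r=6$.

Put $x_p=\sqrt{L_p}\,I_p$ and $\gamma_p=R_p/L_p$ for even $p$. Put $x_p=\sqrt{C_p}\,V_p$ and $\gamma_p=Y_p/C_p$ for odd $p$. Let $u_i=e^{j\theta_i}$ and $\omega_i=\dot\theta_i$. With suitable orientations and origins for the angles, the model is

$$
\begin{aligned}
J_1\dot\omega_1&=T_1-F_1\omega_1+b_1\Im\{\bar u_1x_0\},\\
J_2\dot\omega_2&=T_2-F_2\omega_2+b_2\Im\{\bar u_2x_r\},
\end{aligned}\tag{1}
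$$

$$
\dot x_p=-\gamma_px_p+a_px_{p-1}-a_{p+1}x_{p+1}-\delta_{p0}b_1\dot u_1-\delta_{pr}b_2\dot u_2 .\tag{2}
$$

Here $J_i,F_i>0$, and the constant torques satisfy $(T_1,T_2)\ne(0,0)$. The number $b_i>0$ is the field flux divided by the square root of the stator inductance. For $1\le p\le r$, we have $a_p=(LC)^{-1/2}>0$, formed from edges $p-1$ and $p$. We set $a_0=a_{r+1}=0$ and $a=a_1\cdots a_r$.

With $\rho_p=\Re\gamma_p$, the Hamiltonian and its balance are

$$
\begin{aligned}
H&=\tfrac12\sum_iJ_i\omega_i^2+\tfrac12\sum_p|x_p|^2,\\
\dot H&=\sum_i(T_i\omega_i-F_i\omega_i^2)-\sum_p\rho_p|x_p|^2 .
\end{aligned}\tag{3}
$$

Throughout, we assume

$$
\max_i F_i/J_i<\min_p\rho_p .\tag{4}
$$

For comparison, the data in [1, Table I] give $F/J\approx0.003\ \mathrm{s}^{-1}$, against $0.24\ \mathrm{s}^{-1}$ for the stators and $2.8\ \mathrm{s}^{-1}$ for the lines. By (3), $\dot H\le C-cH$. Hence every solution enters one compact forward-invariant set $\mathcal K$.

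### B. Synchronized Limit Cycles

A solution is *synchronized* if $\omega_1=\omega_2=\omega$ is constant and $\mathbf x(t)=e^{j\omega t}\mathbf x(0)$. As in [1], its orbit is called a synchronized limit cycle, whether or not it is stable. Let $\mathcal S$ be the union of these orbits.

Let $\mathbf A$ be the tridiagonal matrix in (2), and let $\mathbf Q(\omega)=(j\omega\mathbf I-\mathbf A)^{-1}$. Then $Q_{0r}=Q_{r0}=a/\det(j\omega\mathbf I-\mathbf A)$. For constant speeds, the only solution of (2) bounded on $\mathbb R$ is the phasor response

$$
\mathbf x=-j\omega_1b_1\mathbf Q(\omega_1)\mathbf e_0u_1-j\omega_2b_2\mathbf Q(\omega_2)\mathbf e_ru_2 .\tag{5}
$$

On this response, the right-hand sides of (1) are

$$
\begin{aligned}
&T_1-G_1(\omega_1)-\Re\{K(\omega_2)\bar u_1u_2\},\\
&T_2-G_2(\omega_2)-\Re\{K(\omega_1)\bar u_2u_1\},
\end{aligned}\tag{6}
$$

where $G_1=F_1\omega+b_1^2\omega\Re Q_{00}$, $G_2=F_2\omega+b_2^2\omega\Re Q_{rr}$ and $K=b_1b_2\omega Q_{0r}$.

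**Lemma 1.** A solution that is bounded on $\mathbb R$ and has constant speeds is synchronized. There are finitely many synchronized limit cycles. There are none if $|T_1/F_1-T_2/F_2|$ exceeds a constant determined by the other parameters. ◊

All proofs are given in the Appendix.

## III. Solutions with Constant Hamiltonian

**Proposition 1 (Rigidity).** Under (4), a solution of (1)–(2) along which $H$ is constant on some time interval is synchronized. ◊

By analyticity, such a solution stays in a compact level set $H=h$ and exists for all real $t$. Let $\Lambda$ be the closure of its orbit. We will show that the solutions in $\Lambda$ have no singularity in complex time, and that this forces constant speeds.

### A. Complex Time and Weights

Put $w_i=j\omega_i$ and $\tilde u_i=1/u_i$. Let $\tilde x_p$ be the analytic continuation of $\bar x_p$ from the real axis. We use the following *variables*, each with a weight.

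| Variable | Weight |
|---|---|
| $w_i$ | $1$ |
| $\alpha_q=u_1\tilde x_q,\quad \alpha_q^*=\tilde u_1x_q$ | $2+q$ |
| $\eta_p=\tilde u_2x_p,\quad \eta_p^*=u_2\tilde x_p$ | $2+r-p$ |
| $\zeta=u_1\tilde u_2,\quad \zeta^*=\tilde u_1u_2$ | $2+r$ |
| $\Pi_{pq}=x_p\tilde x_q$ | $2+\lvert p-q\rvert$ |

The star acts on expressions by exchanging starred and unstarred variables, sending $w_i$ to $-w_i$ and $\Pi_{pq}$ to $\Pi_{qp}$, and conjugating coefficients. Note that $|g^*(t)|=|g(\bar t)|$. We call $\alpha,\alpha^*$ the *families* of machine 1, and $\eta,\eta^*$ those of machine 2.

The variables satisfy the following equations and their starred versions:

$$
\begin{aligned}
2J_1w_1'&=b_1(\alpha_0^*-\alpha_0)+[\,2jT_1-2F_1w_1\,],\\
2J_2w_2'&=b_2(\eta_r-\eta_r^*)+[\,2jT_2-2F_2w_2\,],\\
\alpha_q'&=w_1\alpha_q-a_{q+1}\alpha_{q+1}+\delta_{qr}b_2w_2\zeta+[\,a_q\alpha_{q-1}-\bar\gamma_q\alpha_q+\delta_{q0}b_1w_1\,],\\
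\eta_p'&=-w_2\eta_p+a_p\eta_{p-1}-\delta_{p0}b_1w_1\zeta-[\,a_{p+1}\eta_{p+1}+\gamma_p\eta_p+\delta_{pr}b_2w_2\,],\\
\zeta'&=(w_1-w_2)\zeta,\\
\Pi_{pq}'&=U_{pq}+[\,U_{qp}^*-(\gamma_p+\bar\gamma_q)\Pi_{pq}\,]\qquad(p<q),\\
\Pi_{pp}'&=U_{pp}+U_{pp}^*-[\,2\rho_p\Pi_{pp}\,],
\end{aligned}\tag{7}
$$

where

$$
U_{pq}=a_p\Pi_{p-1,q}-a_{q+1}\Pi_{p,q+1}-\delta_{p0}b_1w_1\alpha_q+\delta_{qr}b_2w_2\eta_p .
$$

In the equation for a variable of weight $k$, the unbracketed terms have weight $k+1$ and the bracketed terms have smaller weight. On $\Lambda$, (3) gives

$$
\sum_p\Pi_{pp}-\sum_iJ_iw_i^2=2h,\qquad
\sum_p\rho_p\Pi_{pp}-\sum_iF_iw_i^2=-j\sum_iT_iw_i .\tag{8}
$$

Let $\sigma\in(0,\infty]$ be the supremum of those $s$ for which the variables are holomorphic and bounded on $|\Im t|<s$, uniformly over the solutions in $\Lambda$. For $s<\sigma$, put

$$
d(t)=\min\{1,s-|\Im t|\},\qquad B(s)=2+\sup d(t)|w_i(t)| .
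$$

The supremum is over $i$, over the solutions in $\Lambda$, and over $|\Im t|<s$.

**Lemma 2 (Propagation of Bounds).** Every variable $g$ of weight $k$ satisfies $|g|\le(B(s)e^s)^Cd^{-k}$ on $|\Im t|<s$, with $C$ independent of $s$. ◊

**Lemma 3 (Growth of the Speeds).** $B(s)$ stays bounded as $s\uparrow\sigma$. ◊

### B. The Leading System

The *leading system* is (7) with the bracketed terms removed. Denote its derivation by $D$. It is invariant under the dilations $g\mapsto g_\lambda$, where $g_\lambda(\tau)=\lambda^kg(\lambda\tau)$ for a variable of weight $k$.

**Lemma 4 (Blow-Up Limit).** If $\sigma<\infty$, the leading system has a holomorphic solution $\mathbf g$ on $\Im\tau<0$ with the following properties. The pair $(w_1,w_2)$ is not constant. There are real $\lambda_n\downarrow0$ such that $\mathbf g_{\lambda_n}\to\mathbf g$ locally uniformly. Finally,

$$
\sum_p\Pi_{pp}=\sum_iJ_iw_i^2,\qquad\sum_p\rho_p\Pi_{pp}=\sum_iF_iw_i^2,\qquad\alpha_p\eta_p=\zeta\Pi_{pp},\tag{9}
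$$

$$
\alpha_p\alpha_q^*=\eta_p\eta_q^*=\zeta\zeta^*=\zeta\alpha_p^*=\zeta\eta_p^*=0,\tag{10}
$$

and the starred relations hold as well. ◊

The variables other than $\Pi$ form a closed subsystem. Each application of $D$ raises the offset $|p-q|$ of any $\Pi$ term by one. Hence the polynomial

$$
\mathcal C=D^{r+1}\Big(\sum_p\rho_p\Pi_{pp}-\sum_iF_iw_i^2\Big)
$$

does not contain $\Pi$. In the space of the remaining variables, let $Z$ be the common zero set of $\mathcal C$, the products in (10), their starred versions, and all their $D$-derivatives. The solution $\mathbf g$, with $\Pi$ omitted, lies in $Z$.

A solution is *self-similar* if each variable of weight $k$ is a constant multiple of $\tau^{-k}$.

**Lemma 5 (Positivity).** Under (4), $Z$ contains no nonzero self-similar solution. ◊

**Lemma 6 (Uncoupled Case).** Under (4), all four families vanish on $Z\cap\{\zeta=\zeta^*=0\}$. ◊

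**Lemma 7 (Coupled Case).** Under (4), no solution has all the properties listed in Lemma 4. ◊

*Remark 1:* Assumption (4) enters only through Lemma 5. For given $r,J_1,J_2$, its proof finds finitely many possible energy profiles, and each imposes one nontrivial linear equation on $(\rho_0,\dots,\rho_r,F_1,F_2)$. Hence (4) may be replaced, in Propositions 1 and 2, by the condition that these positive parameters avoid finitely many explicit hyperplanes. ◊

## IV. Lower Bound on the Oscillation of the Hamiltonian

Let $\Delta(t)$ be the smaller of $1$ and the distance from the state at time $t$ to $\mathcal S$. If $\mathcal S$ is empty, put $\Delta=1$.

**Proposition 2 (Oscillation Bound).** Under (4), there are $c,\kappa>0$, depending only on the parameters, such that every solution of (1)–(2) satisfies

$$
\max_{[t,t+1]}H-\min_{[t,t+1]}H\ \ge\ c\,\Delta(t)^\kappa\tag{11}
$$

once it has entered $\mathcal K$. Consequently,

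$$
\limsup_{t\to\infty}H-\liminf_{t\to\infty}H\ \ge\ c\,\limsup_{t\to\infty}\Delta(t)^\kappa ,
$$

and $H$ converges along a solution if and only if that solution converges to a synchronized limit cycle. ◊

*Remark 2:* If $\mathcal S$ is empty, then $H$ eventually oscillates by at least $c$ on every unit time interval, along every solution. By Lemma 1, this occurs under any sufficiently large torque mismatch. It is suggested in [1, Secs. III-B and V] that $H$ still converges in two-frequency or chaotic regimes. For (1)–(2) under (4), this is impossible. ◊

## V. Examples

The next result uses the components of [1], but allows the lines to form loops.

**Proposition 3.** There are two systems with the following properties. Each has two identical generators with equal torques, a mirror-symmetric network satisfying (4), and a synchronized limit cycle. Each also has a nonempty open set $\mathcal U$ of initial states from which $\liminf_{t\to\infty}(\omega_2-\omega_1)>0$.

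(a) The first network is a ladder with $r=6$, and $H$ converges from no state in $\mathcal U$.

(b) The second network is meshed and has ten buses. From every state in $\mathcal U$, the Hamiltonian converges and $(\omega_1,\omega_2)\to(3/2,2)$. ◊

### A. The Ladder

System (a) has the topology and the symmetry of the regular case in [1, Sec. V-A]. It is a counterexample to [1, Prop. 5] and to the convergence of $H$ asserted for this model.

### B. The Meshed Network

System (b) is tuned so that neither machine exerts a torque on the other at their two operating frequencies. It shows that Propositions 1 and 2 do not extend to arbitrary topologies.

### C. Discussion

The restriction on the number of machines cannot simply be dropped either. Connect four identical machines to one bus, with $R=L$, $b^2=65$, $F=8$, $T=42$ and $J$ large. Run one pair in antiphase at speed $3/2$ and the other pair in antiphase at speed $2$. The currents cancel and the bus voltage is zero. Each torque balances by (15) below, so $H$ is constant along an unsynchronized solution.

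The constants $c$ and $\kappa$ in (11) are not explicit. We do not know whether the exceptional hyperplanes of Remark 1 contain counterexamples. Our results cover the constant-admittance loads of the theory in [1]. They do not cover load inductors treated as additional states, as in the simulations there.

## VI. Conclusion

For two generators on a ladder whose mechanical damping rates are below the electrical ones, convergence of the Hamiltonian is equivalent to synchronization, one solution at a time. The Hamiltonian therefore converges exactly when the stability conclusion sought in [1] already holds for that solution. Along every other solution, it keeps oscillating by an amount bounded below by (11). On meshed networks, even this equivalence can fail.

## Appendix

### A. Proof of Lemma 1

For constant speeds, both expressions in (6) vanish identically. If $\omega_1\ne\omega_2$, then $K(\omega_1)=K(\omega_2)=0$. But $K$ vanishes only at $0$, which is a contradiction. Hence $\omega_1=\omega_2=\omega$, and the solution is synchronized by (5). Also $\omega\neq0$, since $(T_1,T_2)\ne(0,0)$.

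Write $K=g+jk$ and $\phi=\theta_1-\theta_2$. Then (6) gives

$$
T_1-G_1=g\cos\phi+k\sin\phi,\qquad T_2-G_2=g\cos\phi-k\sin\phi .
$$

Eliminating $\phi$,

$$
k^2(T_1+T_2-G_1-G_2)^2+g^2(T_1-T_2-G_1+G_2)^2=4g^2k^2 .
$$

As $\omega\to\infty$, we have $|k|\sim ab_1b_2\omega^{-r}$, $g\to0$ and $G_i=F_i\omega+O(1)$. So this rational equation is not an identity, and it has finitely many roots. At each nonzero root, $K\ne0$, which leaves finitely many $\phi$.

Finally, $K$ and $G_i-F_i\omega$ are bounded on $\mathbb R$. Hence $T_i/F_i-\omega$ is bounded independently of the torques, which gives the last assertion. □

### B. Proof of Lemma 2

Write $B=B(s)$, and let $\lesssim$ denote an inequality up to a factor $(Be^s)^C$. We use two facts, for $k\ge1$. By Cauchy's estimate, a bound $d^{-k}$ on a function gives a bound $Cd^{-k-1}$ on its derivative. By vertical integration from the real axis, a bound $d^{-k-1}$ on the derivative of a variable gives a bound $C(1+s)d^{-k}$ on the variable.

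Put

$$
\Theta=1+\sup d^2\max\{|\alpha_0|,|\alpha_0^*|,|\eta_r|,|\eta_r^*|\},
$$

which is finite because $s<\sigma$. Solve the $\alpha$-equations successively for $\alpha_1,\dots,\alpha_r$ and $w_2\zeta$. Solve the $\eta$-equations successively for $\eta_{r-1},\dots,\eta_0$ and $w_1\zeta$. This gives

$$
|\alpha_q|\lesssim\Theta d^{-2-q},\qquad|\eta_p|\lesssim\Theta d^{-2-r+p},\qquad|w_i\zeta|\lesssim\Theta d^{-3-r}.
$$

Integrating the equation for $\zeta$ gives $|\zeta|\lesssim\Theta d^{-2-r}$. The starred variables obey the same bounds.

The $\Pi$-equations are linear with constant coefficients, and their forcing is $\lesssim\Theta d^{-3-r}$. Grönwall's inequality gives $|\Pi_{pq}|\lesssim\Theta d^{-2-r}$. Suppose that $|\Pi_{pq}|\lesssim\Theta d^{-3-l}$ whenever $|p-q|\le l+1$. Then $|\Pi_{pq}'|\lesssim\Theta d^{-3-l}$ whenever $|p-q|\le l$, and integration gains one power of $d$. Downward induction on $l$ yields $|\Pi_{pq}|\lesssim\Theta d^{-2-|p-q|}$.

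Now $\alpha_0\alpha_0^*=\Pi_{00}$, and the equation for $w_1$ gives $|\alpha_0-\alpha_0^*|\lesssim d^{-2}$. Therefore

$$
|\alpha_0|,\ |\alpha_0^*|\le|\alpha_0-\alpha_0^*|+|\Pi_{00}|^{1/2}\lesssim\Theta^{1/2}d^{-2}.
$$

The same holds for $\eta_r$ and $\eta_r^*$. Thus $\Theta\lesssim\Theta^{1/2}$, and so $\Theta\lesssim1$. □

### C. Proof of Lemma 3

**1.** Suppose that $B_n=B(s_n)\to\infty$ with $s_n\uparrow\sigma$. Let $m(s)$ be the supremum of $|w_i|$ over $i$, $\Lambda$ and $|\Im t|\le s$.

If $\sigma=\infty$, then $\log m$ is unbounded, and it is convex by the three-lines theorem. So $B(s)\ge m(s-1)\ge ce^{cs}$ for large $s$. Whether or not $\sigma$ is finite, we therefore have $e^{s_n}\le B_n^C$. By Lemma 2, every variable of weight $k$ is at most $B_n^Cd^{-k}$.

By time translation and reflection, choose a solution in $\Lambda$ and $y_n\ge0$ such that

$$
\varepsilon_n\max_i|w_i(jy_n)|\ge B_n/2,\qquad\varepsilon_n=d(jy_n).
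$$

Then $y_n\to\sigma$ and $y_n/\varepsilon_n\to\infty$. Pass to a subsequence with $\varepsilon_n\to\varepsilon\in[0,1]$.

Set $t=jy_n+\varepsilon_nz$, $W_i^n=\varepsilon_nw_i/B_n$, and $\hat g=\varepsilon_n^kg$ for a variable of weight $k$. Along a further subsequence, $W_i^n\to W_i$ locally uniformly on $\Im z<1$, with

$$
(W_1(0),W_2(0))\ne0,\qquad|W_i(z)|\le\max\{\varepsilon,(1-\Im z)^{-1}\}.\tag{12}
$$

Each $\hat g$ is locally $O(B_n^C)$. From now on write $B=B_n$. The torques $\mathcal T_1=b_1(\hat\alpha_0^*-\hat\alpha_0)$ and $\mathcal T_2=b_2(\hat\eta_r-\hat\eta_r^*)$ satisfy

$$
\mathcal T_i/B\to2(J_iW_i'+\varepsilon F_iW_i).\tag{13}
$$

**2.** Put $\xi=\hat\zeta/B^r$ and $\xi^*=\hat\zeta^*/B^r$. Fix $z_0$, and let $\|\cdot\|_k$ be the maximum over $|z-z_0|\le kB^{-1/2}$, for fixed $k$.

The function $\xi$ has no zeros, so $C\log B-\log|\xi|$ is positive and harmonic on a fixed disc about $z_0$. If $\|\xi\|_k\ge1$, Harnack's inequality gives $\|\xi'/\xi\|_k=O(\log B)$. For large $n$, this has two consequences. First, $\|\xi\|_k\le1+2|\xi(z_0)|$. Second, $|\xi(z_0)|<1$ if $W_1(z_0)\ne W_2(z_0)$, because $\xi'/\xi=B(W_1^n-W_2^n)$. The same statements hold for $\xi^*$.

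Suppose that $W_1(z_0)\neq0$. Put $v_q=\hat\alpha_q/B^q$ and $(\mathbf N\mathbf v)_q=a_{q+1}v_{q+1}$. The $\alpha$-equations become

$$
(W_1^n\mathbf I-\mathbf N)\mathbf v=-b_2W_2^n\xi\,\mathbf e_r+O(1)+O\big((|\mathbf v|+|\mathbf v'|)/B\big).
$$

Since $\mathbf N$ is nilpotent, the matrix on the left has a bounded inverse near $z_0$. Cauchy's estimate gives

$$
\|\mathbf v\|_k\le C(1+\|\xi\|_k)+CB^{-1/2}\|\mathbf v\|_{k+1}.
$$

As $\mathbf v=O(B^C)$, a fixed number of iterations gives $\|\mathbf v\|_1\le C(1+|\xi(z_0)|)$. Substituting this back, we obtain at $z_0$

$$
\hat\alpha_0=-\Big(\frac{ab_2W_2}{W_1^{r+1}}+o(1)\Big)\xi+O(1).
$$

In the same way, at points where $W_2\ne0$,

$$
\hat\eta_r=-\Big(\frac{ab_1W_1}{W_2^{r+1}}+o(1)\Big)\xi+O(1).
$$

Since $r$ is even, the same formulas hold for $\hat\alpha_0^*$ and $\hat\eta_r^*$, with $\xi^*$ in place of $\xi$.

**3.** Suppose that $W_1\not\equiv W_2$. Then $\mathcal T_i=O(1)$ at every point where $W_i\ne0$ and $W_1\ne W_2$. By (13), $J_iW_i'=-\varepsilon F_iW_i$. This also holds if $W_i\equiv0$.

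Suppose instead that $W_1\equiv W_2=W$. At points where $W\ne0$, both $\mathcal T_1$ and $-\mathcal T_2$ equal

$$
ab_1b_2W^{-r}(\xi-\xi^*)+o(|\xi|+|\xi^*|)+O(1).
$$

Since $|\xi\xi^*|\le1$ and $\mathcal T_1=O(B)$, we have $|\xi|+|\xi^*|=O(B)$. Hence $\mathcal T_1+\mathcal T_2=o(B)$, and $(J_1+J_2)W'=-\varepsilon(F_1+F_2)W$.

In both cases, $W_i(z)=W_i(0)e^{-\varepsilon f_iz}$ with $f_i>0$. The bound in (12) forces $W_i=0$: let $z\to-\infty$ along the real axis if $\varepsilon>0$, and let $\Im z\to-\infty$ if $\varepsilon=0$. This contradicts the first part of (12). □

### D. Proof of Lemma 4

Let $M$ be the maximum of $1$ and the numbers $|g|^{1/k}$, where $g$ ranges over the variables and $k$ is its weight. Rescaling (7) shows that a solution of size $M$ at a point extends to a disc of radius $c/M$, on which its size is at most $CM$.

By the maximality of $\sigma$, there are therefore solutions in $\Lambda$ whose sizes at points $j(\sigma-y_n)$ tend to infinity, with $y_n\downarrow0$. For each fixed small $y>0$, their sizes at $j(\sigma-y)$ are eventually at least $c/y$. Otherwise the disc just described would contain $j(\sigma-y_n)$ and give a bound there. By compactness of $\Lambda$, one solution satisfies

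$$
M(j(\sigma-y))\ge c/y\quad\text{for all small }y>0.
$$

For this solution, consider the functions $\lambda^kg(j\sigma+\lambda\tau)$ as $\lambda\downarrow0$. By Lemmas 2 and 3, they are locally bounded, and their limits satisfy $|g(\tau)|\le C|\Im\tau|^{-k}$. The limits form a nonempty compact set that is invariant under positive dilations and does not contain zero. A point $\mathbf g$ of a minimal invariant subset has the required recurrence.

Terms of lower weight disappear in the limit. Hence $\mathbf g$ solves the leading system, and (8) gives the first two relations in (9). The third is an identity between terms of equal weight. Before the limit, each product in (10) equals $1$ or a variable of smaller weight, which proves (10).

We record one observation for later use:

> (O) If a solution of the leading system satisfies (10) and has constant $w_1,w_2$, then all four families vanish.

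Indeed, $\alpha_0=\alpha_0^*$ and $\alpha_0\alpha_0^*=0$, so both vanish. The equations then give $\alpha_q=\alpha_q^*=0$ successively. The argument for $\eta,\eta^*$ is the same.

If $w_1,w_2$ were constant on $\mathbf g$, they would be zero by the decay bound. By (O) and the equations, $\zeta,\zeta^*$ would be constant and each $\Pi_{pq}$ would be a polynomial. The decay bound would then give $\mathbf g=0$, a contradiction. □

### E. Proof of Lemma 5

Consider a self-similar solution in $Z$. In this proof, a hat denotes the coefficient of the power of $\tau$. Solving downward in $|p-q|$, the leading $\Pi$-equations have a unique self-similar solution. Write $\Pi_{pp}=\pi_p\tau^{-2}$.

Direct differentiation shows that $\sum\Pi_{pp}-\sum J_iw_i^2$ is a first integral of the leading system. Together with $\mathcal C=0$, this gives

$$
\sum_p\pi_p=\sum_iJ_i\hat w_i^2,\qquad\sum_p\rho_p\pi_p=\sum_iF_i\hat w_i^2 .
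$$

We will show that the $\hat w_i$ are real and that $\pi_p\ge0$. Then (4) forces $\hat w_1=\hat w_2=0$, and the solution is zero by (O).

**1.** Suppose that $\zeta=\zeta^*=0$. By (10), each machine has at most one nonzero family. If it has none, then $\hat w_i=0$. The contributions of the families to $\Pi$ add. By the star and by reversing the ladder, it suffices to treat $\alpha$.

Write $w_1=-m/\tau$. Then

$$
2J_1m=-b_1\hat\alpha_0,\qquad a_p\hat\alpha_p=(p+1-m)\hat\alpha_{p-1}\quad(1\le p\le r).
$$

If $k$ is the largest index with $\alpha_k\ne0$, then $\alpha_k'=w_1\alpha_k$, so $m=k+2$. Define $X_0=-b_1$ and $(p-m)X_p=a_pX_{p-1}$ for $1\le p\le k$. Substitution shows that this family contributes $X_p\hat\alpha_q\tau^{-2-q+p}$ to $\Pi_{pq}$ for $p\le q\le k$, and zero to the other entries. Its contribution to $\pi_p$ is therefore

$$
X_p\hat\alpha_p=2J_1m\,\frac{m-1-p}{m-1},\tag{14}
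$$

which is positive for $p\le k$.

**2.** Otherwise, by symmetry, $\zeta\ne0$, and all starred variables vanish by (10). The functions

$$
P_{pq}=\alpha_q\eta_p/\zeta
$$

satisfy $P_{pq}'=U_{pq}$ for all $p,q$, with $P$ in place of $\Pi$ in $U_{pq}$. Hence $\pi_p=\hat\alpha_p\hat\eta_p/\hat\zeta$.

Write $w_1=-m/\tau$ and $w_2=n/\tau$, so that $m+n=r+2$. In addition to the relations for $\hat\alpha$ in step 1, we have

$$
m(\hat\eta_0+b_1\hat\zeta)=0,\qquad n(\hat\alpha_r+b_2\hat\zeta)=0,
$$

$$
(p-m)\hat\eta_p=a_p\hat\eta_{p-1},\qquad 2J_2n=-b_2\hat\eta_r .
$$

If $m=0$, all $\hat\alpha_q$ vanish, and then $n=0$, which is impossible. Likewise $n\ne0$. Thus $\hat\eta_0=-b_1\hat\zeta$ and $\hat\alpha_r=-b_2\hat\zeta$. In particular, $m\notin\{1,\dots,r\}$.

It follows that $\pi_p$ is given by (14) for all $p$, and also that $\pi_r=2J_2n$. Equating the two values of $\pi_r$ gives

$$
J_1m(r+1-m)+J_2(r+2-m)(m-1)=0 .
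$$

This quadratic is negative at $m=0$ and $m=r+2$, and positive at $m=1$ and $m=r+1$. Hence both roots are real, and $m,n>0$. Since $\pi_p$ is affine in $p$, with $\pi_0=2J_1m$ and $\pi_r=2J_2n$, it is positive. □

### F. Cones and a Valuation

A *cone* is an irreducible algebraic subset of $Z$ that is invariant under $D$ and under the scalings $g\mapsto\lambda^kg$, $\lambda\in\mathbb C\setminus\{0\}$. The irreducible components of an algebraic subset of $Z$ with these invariances are cones.

A one-dimensional cone is the closure of a scaling orbit. If $D\ne0$ on it, then $D$ is a multiple of the scaling field, and this multiple is $-1$ at some point. That point generates a nonzero self-similar solution. By Lemma 5, every cone on which $D\ne0$ therefore has dimension at least two.

Let $Y$ be such a cone. Let $g$ be a variable that is nonzero on $Y$ and satisfies $Dg=\ell g$ there, with $\ell$ a polynomial. Suppose that $D$ vanishes on $Y\cap\{g=0\}$. Choose a component $\Gamma$ of this intersection; its dimension is $\dim Y-1\ge1$.

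Let $\nu$ be the order of vanishing along a prime divisor above $\Gamma$ in the normalization of $Y$. Let $\mathcal O$ be its valuation ring, $\varpi$ a uniformizer, and $[f]$ the residue of $f\in\mathcal O$. A polynomial has $\nu>0$ exactly when it vanishes on $\Gamma$. We claim that there is an element $\mu$ of the residue field such that

$$
Df/f\in\mathcal O,\qquad[Df/f]=\mu\,\nu(f)\qquad\text{for all }0\ne f\in\mathbb C(Y).\tag{V}
$$

Seidenberg's theorem [15] states that a derivation of a Noetherian domain containing $\mathbb Q$ preserves its integral closure. Hence $D\mathcal O\subset\mathcal O$. Since $Dg/g\in\mathcal O$ and $\nu(g)>0$, we also have $D\varpi/\varpi\in\mathcal O$. So $D$ induces a derivation of the residue field. This field is a finite extension of $\mathbb C(\Gamma)$, on which $D$ is zero, so the induced derivation is zero. Writing $f$ as a unit times a power of $\varpi$ proves (V), with $\mu=[D\varpi/\varpi]$.

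### G. Proof of Lemma 6

Suppose that the lemma fails. Among the cones in $\{\zeta=\zeta^*=0\}$ on which some family is nonzero, choose $Y$ of least dimension.

If both families of machine $i$ vanish on $Y$, then $w_i$ is constant along solutions. It enters neither the other equations nor $\mathcal C$. Replacing $Y$ by the closure of its projection, we may assume in this case that $w_i=0$ on $Y$.

By (O), $D\ne0$ on $Y$. By (10), each machine has at most one nonzero family on $Y$. The nonzero member $g$ of greatest weight in such a family satisfies $Dg=\pm w_ig$. By minimality, all families vanish on $Y\cap\{g=0\}$, and so does $D$. Thus (V) applies.

Since $\dim\Gamma\ge1$, some $[w_i]$ is nonzero. That machine has a nonzero family on $Y$. Applying (V) to its member of greatest weight gives $\mu\ne0$.

Suppose that this member is $\alpha_k$ with $k\ge1$. Then $f=\alpha_{k-1}/\alpha_k$ satisfies $Df=-a_k$. By (V), $\nu(f)\le0$ and $[-a_k/f]=\mu\nu(f)$. If $\nu(f)=0$, only the right side vanishes. If $\nu(f)<0$, only the left side vanishes. Both cases are impossible. The same argument applies to every nonzero family, so each has just one nonzero member.

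For each machine with a nonzero family, the equations on $Y$ now reduce to $w''=\pm ww'$. The nonconstant solutions are

$$
\pm w=-\frac{2}{\tau-\tau_0}\qquad\text{or}\qquad\pm w=-\beta\coth\frac{\beta(\tau-\tau_0)}2 .
$$

Hence $Y$ contains a meromorphic solution that has a pole, and the pole order of each variable is at most its weight. Dilating at a pole gives a nonzero self-similar solution in the closed set $Y$. This contradicts Lemma 5. □

### H. Proof of Lemma 7

**1.** Suppose that $\mathbf g$ exists. By Lemma 6 and the star symmetry, we may assume $\zeta\not\equiv0$. All starred variables then vanish by (10).

Omit $\Pi$, and let $Y$ be the Zariski closure of all scalings of the values of $\mathbf g$. It is irreducible because $\mathbf g$ is holomorphic on a connected domain. Thus $Y$ is a cone on which $D\ne0$. By Lemma 6, $\alpha$, $\eta$ and $D$ vanish on $Y\cap\{\zeta=0\}$. So (V) applies with $g=\zeta$.

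Put $W_i=[w_i]$; these are not both zero. Define

$$
e=\nu(\zeta),\qquad k=\min_q\nu(\alpha_q),\qquad l=\min_p\nu(\eta_p).
$$

These orders are positive, and $\mu e=W_1-W_2$.

If $k<e$, divide the $\alpha$-equations by $\varpi^k$ and take residues. The nonzero vector $A_q=[\alpha_q/\varpi^k]$ satisfies

$$
\mu kA_q=W_1A_q-a_{q+1}A_{q+1}.
$$

Hence $\mu k=W_1$, and $\nu(\alpha_q)>k$ for $q\ge1$. Similarly, if $l<e$, then $\mu l=-W_2$, and $\nu(\eta_p)>l$ for $p<r$.

**2.** We claim that $P_{pp}=\alpha_p\eta_p/\zeta$ has positive order for every $p$. This is clear if $k+l>e$. Otherwise $k,l<e$, and step 1 gives $\mu\ne0$ and $k+l=e$. For every $p$, at least one of $\nu(\alpha_p)>k$ and $\nu(\eta_p)>l$ holds, which proves the claim.

By (9), $\sum P_{pp}=\sum J_iw_i^2$ on $Y$. Taking residues gives $J_1W_1^2+J_2W_2^2=0$. Thus $W_1/W_2$ is a nonzero purely imaginary constant.

Since $\mu e=W_1-W_2$, neither $W_i$ is an integer multiple of $\mu$. By step 1, $k,l\ge e$, so every $P_{pq}$ has positive order. Moreover,

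$$
D(\eta_0+b_1\zeta)=-w_2(\eta_0+b_1\zeta),\qquad D(\alpha_r+b_2\zeta)=w_1(\alpha_r+b_2\zeta).
$$

By (V), both $\eta_0+b_1\zeta$ and $\alpha_r+b_2\zeta$ must vanish on $Y$.

**3.** On $Y$, we now have

$$
P_{00}=2J_1Dw_1,\qquad P_{rr}=-2J_2Dw_2,\qquad DP_{p,p-1}=a_p(P_{p-1,p-1}-P_{pp}).
$$

Therefore

$$
I=2J_1w_1+2J_2w_2-\sum_{p=1}^rP_{p,p-1}/a_p
$$

is a first integral of weight one.

The function $\zeta$ has no zeros along $\mathbf g$, since it is a nonzero solution of a linear equation. So $I$ takes a constant value $I_0$ on $\mathbf g$, and the value $\lambda I_0$ on $\mathbf g_\lambda$. Recurrence gives $I_0=\lim\lambda_nI_0=0$. Hence $I=0$ on $Y$.

Taking residues gives $J_1W_1+J_2W_2=0$. This contradicts the fact that $W_1/W_2$ is not real. □

### I. Proof of Propositions 1 and 2

Lemmas 4 and 7 give $\sigma=\infty$. By Lemma 3, each $w_i$ is then a bounded entire function, hence constant. Lemma 1 completes the proof of Proposition 1.

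For Proposition 2, consider $\Phi=\int_0^1\dot H^2\,dt$ as a function of the initial state. It is real analytic, and its zero set is $\mathcal S$ by Proposition 1.

The Łojasiewicz inequality [16] states that, on a compact set, the modulus of a real-analytic function is at least a positive constant times a power of the distance to its zero set. Thus $\Phi\ge c\Delta^\kappa$ on $\mathcal K$. If $\mathcal S$ is empty, this follows from compactness.

On $\mathcal K$, both $\dot H$ and $\ddot H$ are bounded. Integration by parts gives

$$
\Phi=(H(1)-H(0))\dot H(1)-\int_0^1(H-H(0))\ddot H\,dt\le C\Big(\max_{[0,1]}H-\min_{[0,1]}H\Big).
$$

This proves (11).

If $H$ converges, then $\Delta\to0$. The limit set is connected and $\mathcal S$ is a finite union of disjoint circles, so the solution converges to one of them. The converse holds because $H$ is constant on each circle. □

### J. Proof of Proposition 3

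**1. The networks.** In both systems, take $R=L$ on every inductive edge and $Y=C$ at every bus. All electrical damping rates then equal $1$. For (a), give all three buses unit capacitance and both lines unit inductance.

For (b), define a block for each frequency $\Omega>1$ as follows. Two end buses are joined by a path of three unit-inductance lines, whose two inner buses have capacitance $C_\Omega$. The end buses are also joined directly by a line of inductance $L_\Omega$. Choose

$$
C_\Omega=\frac2{\Omega^2-1},\qquad L_\Omega=1+\frac{16\Omega^2}{(\Omega^2-1)^2}.
$$

Put $p=s+1$ and $n=C_\Omega p^2$. Eliminating the inner buses leaves the mutual admittance

$$
-\frac1p\Big(\frac1{L_\Omega}+\frac1{(n+1)(n+3)}\Big).
$$

At $s=j\Omega$, we have $n+2=4j\Omega/(\Omega^2-1)$. Hence $(n+1)(n+3)=-L_\Omega$, and the mutual admittance is zero.

Connect blocks with $\Omega=3/2,\ 2,\ 3/2$ in series. Give the four junction and terminal buses unit capacitance, and attach the generators at the terminals.

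Let $\mathbf Z(s)$ be the $2\times2$ impedance matrix of either bus network at its terminals. The nodal admittance matrix has positive-definite Hermitian part on the imaginary axis, so the eliminations above are valid. In (b), $Z_{12}(j\omega)=0$ at $\omega=3/2$ and $\omega=2$.

**2. The machines.** Give both machines stator inductance $L$ and squared field flux $65L$. Formula (6) holds for both networks, with

$$
G_1=G_2=G=F\omega+\omega\Re\,\Xi_{11},\qquad K=\omega\,\Xi_{12},
$$

$$
\boldsymbol\Xi=65\big((1+j\omega)\mathbf I+\mathbf Z(j\omega)/L\big)^{-1}.
$$

As $L\to\infty$, $G$ tends to $F\omega+65\omega/(1+\omega^2)$ in $C^1([1,3])$. Also,

$$
8\omega+\frac{65\omega}{1+\omega^2}-42=\frac{(2\omega-3)(4\omega-7)(\omega-2)}{1+\omega^2}.\tag{15}
$$

Fix $L$ large. Solving two linear equations, choose $(F,T)$ near $(8,42)$ so that $G(3/2)=G(2)=T$. By (15), $G'$ is positive at both points.

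The function $G+\Re K$ vanishes at $0$ and tends to infinity. It therefore takes the value $T$, which gives an in-phase synchronized limit cycle for every inertia.

**3. The attracting orbit.** Let $J_1=J_2=1/\epsilon$, so that (4) holds for small $\epsilon>0$. Let $\mathbf y$ be the difference between $\mathbf x$ and its phasor response at the current speeds, multiplied by $\bar u_1$.

After removing the common rotation, consider the return map to $\theta_2-\theta_1=0\pmod{2\pi}$ near $(\omega_1,\omega_2,\mathbf y)=(3/2,2,0)$. It is smooth in the state and in $\epsilon$. Put $t_*=2\pi/(\omega_2-\omega_1)$. The $K$-terms in (6) have zero mean over this period. Hence the map is

$$
\begin{aligned}
\omega_i&\mapsto\omega_i+\epsilon\big[t_*(T-G(\omega_i))+O(|\mathbf y|)+O(\epsilon)\big],\\
\mathbf y&\mapsto e^{(\mathbf A-j\omega_1\mathbf I)t_*}\mathbf y+O(\epsilon),
\end{aligned}
$$

where $\mathbf A$ is the state matrix of the network in question.

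Divide the fixed-point equations for the speeds by $\epsilon$. The implicit function theorem gives a locally unique fixed point within $O(\epsilon)$ of $(3/2,2,0)$.

The off-diagonal blocks of the Jacobian there are $O(\epsilon)$. So two multipliers equal $1-\epsilon t_*G'(\omega_i)+o(\epsilon)$, and the others have modulus $e^{-t_*}+o(1)$. For small $\epsilon$, the corresponding orbit is asymptotically stable modulo the common rotation. Let $\mathcal U$ be its basin.

In (a), no solution from $\mathcal U$ synchronizes. By Proposition 2, $H$ converges along none of them.

In (b), $K(3/2)=K(2)=0$. By (6), the constant speeds $(3/2,2)$ with $\mathbf y=0$ give an exact solution, which is the attracting orbit by uniqueness. Along it, the electrical energy $E=\frac12|\mathbf x|^2$ is periodic and satisfies

$$
\dot E=\sum_i\omega_i(T-F\omega_i)-2E .
$$

Hence $E$ is constant, and so is $H$. Therefore $H$ converges from every state in $\mathcal U$. □

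## References

[1] X. Jiang, C. M. Lagoa, and Y. Li, "Power system electromagnetic transient stability: an analysis based on convergent Hamiltonian," arXiv:2502.09695, 2025.

[2] S. Y. Caliskan and P. Tabuada, "Compositional transient stability analysis of multimachine power networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[3] V. Natarajan and G. Weiss, "Almost global asymptotic stability of a grid-connected synchronous generator," *Math. Control Signals Syst.*, vol. 30, 2018.

[4] N. Barabanov, J. Schiffer, R. Ortega, and D. Efimov, "Conditions for almost global attractivity of a synchronous generator connected to an infinite bus," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] X. Jiang, "Shifted dissipativity and rotor-angle feedback for orbital stability of power networks," arXiv:2604.25738, 2026.

[6] M. Khodabakhshloo, E. L. Ratnam, and I. R. Petersen, "Equilibrium points and stability of synchronous machine systems," arXiv:2605.04788, 2026.

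[7] R. Moeckel, "A computer-assisted proof of Saari's conjecture for the planar three-body problem," *Trans. Amer. Math. Soc.*, vol. 357, 2005.

[8] Q. Zhou, "Equilibrium finiteness and Saari's conjecture for the planar circular restricted N-body problem," arXiv:2611.33570, 2026.

[9] T. Schmah and C. Stoica, "Saari's conjecture is true for generic vector fields," *Trans. Amer. Math. Soc.*, vol. 359, 2007.

[10] M. Tabor and J. Weiss, "Analytic structure of the Lorenz system," *Phys. Rev. A*, vol. 24, 1981.

[11] D. Viswanath and S. Şahutoğlu, "Complex singularities and the Lorenz attractor," *SIAM Rev.*, vol. 52, 2010.

[12] L. Zalcman, "A heuristic principle in complex function theory," *Amer. Math. Monthly*, vol. 82, 1975.

[13] P. Poláčik, P. Quittner, and P. Souplet, "Singularity and decay estimates in superlinear problems via Liouville-type theorems, I," *Duke Math. J.*, vol. 139, 2007.

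[14] H. Yoshida, "Necessary condition for the existence of algebraic first integrals, I," *Celestial Mech.*, vol. 31, 1983.

[15] A. Seidenberg, "Derivations and integral closure," *Pacific J. Math.*, vol. 16, 1966.

[16] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.
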